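# Optimal Stable Takens' Embeddings for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yap and Rozell showed that $M$ delayed samples of a linear output can preserve the geometry of the attractor of a linear system with $d$ oscillatory modes. Their guarantee needs $2d$ delays, deteriorates when sampled frequencies approach one another, and stops improving at a plateau. We ask which of these limitations remain when the observation function is completely unrestricted. For rationally independent frequencies we prove that i) exactly $d+1$ delays are necessary and sufficient, and ii) for every $M\ge d+1$ the least possible distortion has order $1+1/(M\rho)$, where $\rho$ measures the distance of the sampled motion from motions of period at most $2\lceil d/2\rceil$. For a short window $W$, this lowers the distortion from the order $W^{-(2d-1)}$ of linear outputs to $W^{-1}$. We also find the sharp tradeoff between distortion and the degree of a polynomial output. The plateau survives: under nonresonant sampling, the optimal distortion converges as $M\to\infty$ to a limit that a linear output already attains.

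## I. Introduction

A hidden state $x(t)\in\mathbb R^N$ must often be studied through a single output $h(x(t))$. A standard way to do this is to choose a sampling interval $T_s$ and form the *delay coordinate map*

$$F(x(t))=\big[h(x(t))\;\;h(x(t-T_s))\;\cdots\;h(x(t-(M-1)T_s))\big]^T. \tag{1}$$

By Takens' theorem [1], [2], this map generically embeds a $d$-dimensional attractor once $M>2d$. To work with noisy data, one also wants the embedding to be *stable*, meaning that it roughly preserves distances up to a common scale.

Yap and Rozell [3] obtained explicit stability guarantees when both the system and the observation function $h$ are linear. Their results have three limitations. A system with $d$ oscillatory modes requires $2d$ delays. Many more are required if two sampled frequencies are close. Finally, the conditioning may level off at a nonzero value however many delays are used. In their conclusion, Yap and Rozell point out that even full control of $h$ gives only partial control of $F$, since the dynamics generate all the other coordinates.

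This paper determines how much that control is worth. We keep the linear system, allow *every* function $h$, and ask for the best conditioning of (1). The three limitations behave differently:

1. The number of delays falls from $2d$ to $d+1$, the smallest dimension of a Euclidean space that can contain the attractor.
2. The frequency separation condition disappears. The distortion can blow up only near finitely many periodic motions, which we identify, and we find its order there.
3. The plateau belongs to the system. We compute its exact height and show that no nonlinear output lowers it.

## II. Background and Related Work

### A. Linear Systems and Delay Coordinate Maps

Let $\dot x=\Psi x$ be of class $\mathcal A(d)$ in the sense of [3]. Thus $\Psi$ is real with distinct eigenvalues, of which $\pm j\theta_1,\dots,\pm j\theta_d$ are imaginary ($\theta_i>0$) and the rest have negative real part. Let $V=(v_1\,|\,v_1^*\,|\cdots|\,v_d\,|\,v_d^*)$ contain unit eigenvectors for the imaginary eigenvalues. A steady-state trajectory has the form $x(t)=X(t\theta)$, where

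$$X(\phi)=\sum_{i=1}^d 2\operatorname{Re}\{a_ie^{j\phi_i}v_i\},\qquad \phi\in\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d .$$

**We assume throughout that all $a_i\neq0$ and that $\theta_1,\dots,\theta_d$ are rationally independent.** The trajectory is then dense in the torus $\mathcal M=X(\mathbb T^d)$, which we call the attractor. (In [3] the attractor is the trajectory itself. This makes no difference to stability, since a Lipschitz output and the distance bounds below extend to the closure.)

Regarding $h$ as a function of $\phi$, we can write (1) as

$$F(\phi)=\big(h(\phi+k\omega)\big)_{k=0}^{M-1},\qquad \omega=-T_s\theta. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and $|\phi|$ for the flat distance from $0$ to a point $\phi$ of a torus.

### B. Attractor Embeddings

**Definition II.1.** Let $\ell$ and $L$ be the infimum and supremum of $\|F(x)-F(y)\|/\|x-y\|$ over distinct $x,y\in\mathcal M$. The *distortion* of $F$ is $\Delta(F)=L/\ell$, taken to be infinite if $\ell=0$ or $L=\infty$. The *optimal distortion* $\Delta_M$ is the infimum of $\Delta(F)$ over all $h:\mathcal M\to\mathbb R$.

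The conditioning number of [3] is the least $\delta$ for which the squared distance ratios lie in some interval $[C(1-\delta),C(1+\delta)]$. It equals $(\Delta^2-1)/(\Delta^2+1)$.

Let $A_1\le A_2$ be the extreme eigenvalues of $V^HV$. For a linear output $h\in\mathbb R^N$, let $\kappa_1\le\kappa_2$ be the extreme values of $|v_i^Hh|/\|h\|$. Let $2/\nu$ be the least distance between two of the $2d$ numbers $e^{\pm j\theta_iT_s}$.

**Theorem II.1 (Yap and Rozell [3]).** *Let $h$ be linear, with $\kappa_1>0$ and $\nu<\infty$. Then $F$ is a stable embedding when $M\ge2d$. If $M>(2d-1)\nu A_2\kappa_2^2/(A_1\kappa_1^2)$, then*

$$\delta\le\delta_0+\frac{2(2d-1)\nu}{M},\qquad \delta_0=\frac{A_2\kappa_2^2-A_1\kappa_1^2}{A_2\kappa_2^2+A_1\kappa_1^2}.$$

### C. Related Work

For linear outputs, the conditioning of $F$ is governed by a Vandermonde matrix. Such matrices are well conditioned when their nodes are separated by a large enough multiple of $1/M$ [4]. Batenkov et al. [5] found the sharp power law for clustered nodes, whose exponent is $2d-1$ when all $2d$ nodes cluster. Ng and Kutz [6] study extensions of [3] to uneven sampling, again with linear outputs.

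Eftekhari et al. [7] treat nonlinear systems and random nonlinear outputs. They give sufficient conditions for stability in terms of a stable rank, and their guarantees can also plateau. These guarantees do not determine what the best output can achieve.

For torus flows, Xu et al. [8] characterize the outputs that give an embedding for some number of delays. Gakhar and Perea [9] choose that number from the size of the output's Fourier support. Barański, Gutman and Śpiewak [10] show that, under conditions on periodic points, $M>d$ delays typically give injectivity on a set of full measure. Our embeddings with $d+1$ delays hold at every point. We know of no earlier matching bounds for the distortion optimized over all outputs.

Several ideas in the proofs are borrowed. Splitting a window into arithmetic progressions is the decimation method used in [5]. Our topological lemma is a Borsuk–Ulam type argument, and its last assertion is a case of a theorem of Hopf [11]. Changing coordinates to bring a rotation near a convenient model is in the spirit of Anosov and Katok [12]. The invariance of the delay metric in the infinite-delay limit, for a fixed output, appears in [13]. Here we need a version that is uniform in the output.

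## III. Optimal Embeddings for Linear Dynamical Systems

We first settle how many delays give an embedding at all, and then state the main result on stability. In this section, $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds whose constants depend only on $d$, $V$ and the amplitudes $a_i$. They do not depend on $\theta$, $T_s$, $M$ or the degree of $h$.

### A. Minimal Takens' Embeddings

Define

$$Q=2\lceil d/2\rceil,\qquad \rho=\rho(\omega)=\min_{1\le q\le Q}|q\omega| .$$

Thus $\rho$ is the closest return of the sampled motion within $Q$ steps. For $d\ge2$, rational independence gives $\rho>0$ for every $T_s>0$. For $d=1$, we have $\rho>0$ unless $\theta_1T_s\in\pi\mathbb Z$.

**Theorem III.1 (Minimal Takens' Embedding).** *If $\rho>0$, there is a polynomial $h$ whose delay coordinate map with $M=d+1$ is a smooth embedding of $\mathcal M$. If $M\le d$, no continuous $h$ makes $F$ one-to-one on $\mathcal M$.*

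*Proof:* See Appendix C.

A linear output cannot work with fewer than $2d$ delays, because the chords of $\mathcal M$ point in every direction of a $2d$-dimensional space. Nonlinearity therefore saves almost half of the delays, and for $d\ge 2$ it does so at every sampling interval.

### B. Optimally Stable Takens' Embeddings

**Theorem III.2 (Optimal Stable Takens' Embedding).** *For every $T_s>0$ and every $M\ge d+1$,*

$$\Delta_M\asymp 1+\frac1{M\rho},$$

*with both sides infinite if $\rho=0$. Polynomial observation functions achieve the upper bound.*

*Proof:* See Appendix C.

The quantity $1/\rho$ replaces $\nu$. As a function of $\omega\in\mathbb T^d$, the quantity $\nu$ is infinite on the hypersurfaces $\omega_p=\pm\omega_q$ ($p\ne q$) and $2\omega_p=0$. In contrast, $1/\rho$ is infinite at only finitely many points. Away from those points, $d+1$ delays give bounded distortion even if two frequencies nearly coincide or one mode barely moves.

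The cutoff $Q$ has two sources. If the motion has period $q\le d$, the delay vectors lie in a space of dimension $q$, which is too small to contain the torus. If the period is $d+1$, there is enough room, but one time step permutes the coordinates cyclically. For odd $d$ this permutation reverses orientation, which we show is incompatible with a translation of the torus. No longer period is an obstruction.

### C. The Degree of the Observation Function

We next ask how nonlinear the output must be. Let $\Delta_{M,K}$ be the optimal distortion among polynomials of degree at most $K$ in the state. Let $W=MT_s\|\theta\|$ be the window length in radians.

**Theorem III.3 (Degree and Distortion).** *There are $c_0,K_0>0$, depending only on $d$, such that whenever $T_s\|\theta\|\le c_0$, $M\ge d+1$ and $K\ge K_0$,*

$$\Delta_{M,K}\asymp 1+\frac1W+\frac1{K^{d-1}W^d}.$$

*Linear outputs satisfy $\Delta_{M,1}\gtrsim W^{-(2d-1)}$.*

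*Proof:* See Appendix D.

The last statement is the known clustered Vandermonde exponent [5], included for comparison. For short windows, bounded degree already lowers the exponent from $2d-1$ to $d$. When $d\ge2$, degree of order $1/W$ is necessary and sufficient to reach the optimal distortion $1/W$.

### D. The Conditioning Plateau

For $w\in(0,\infty)^d$, let $D_w=\operatorname{diag}(w_1,w_1,\dots,w_d,w_d)$. Define

$$\Delta_\star=\min_w\operatorname{cond}(VD_w),$$

where $\operatorname{cond}$ is the ratio of the extreme singular values. The minimum exists because this ratio is invariant under scaling $w$ and is at least $\max_i w_i/\min_i w_i$.

**Theorem III.4 (Exact Plateau).** *If $\theta_1,\dots,\theta_d,2\pi/T_s$ are rationally independent, then $\lim_{M\to\infty}\Delta_M=\Delta_\star$. A single linear observation function attains this limit.*

*Proof:* See Appendix E.

The hypothesis excludes only countably many $T_s$. The lower bound allows $h$ to be redesigned for each $M$, with no restriction on its degree or oscillation. Since the columns of $V$ have unit norm, $\Delta_\star=1$ exactly when $A_1=A_2$. Hence the condition on the system under which [3] obtains an asymptotic isometry is necessary for all outputs.

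## IV. Examples

### A. Two Modes and Three Delays

Let $d=2$ and take the quadratic output

$$h(\phi)=(2+\cos\phi_2)\cos\phi_1+\sin\phi_2 .$$

At $\omega=(2\pi/3,0)$, the map (2) with three delays is

$$F(\phi)=\sin\phi_2\,[1,1,1]^T+(2+\cos\phi_2)\big(\cos(\phi_1+2\pi k/3)\big)_{k=0}^2 .$$

This parametrizes a torus of revolution about the diagonal of $\mathbb R^3$. Its distortion stays bounded for nearby $\omega$, although $\nu$ is unbounded there. Replacing $\phi_2$ by $\phi_2-\phi_1$ gives a cubic output that works near $(2\pi/3,2\pi/3)$, however close the two frequencies are.

### B. Short Windows

Fix a system with $d=2$ and let $T_s\to0$. Let $n$ be an integer nearest to $\pi/(4\theta_1T_s)$, and take

$$h(\phi)=\cos(n\phi_1)+\cos((2n+1)\phi_1)+\cos(3n\phi_1+\phi_2).$$

The three tones advance by approximately $\pi/4$, $\pi/2$ and $3\pi/4$ per sample. Six samples therefore determine their unit phasors $u_1,u_2,u_3$ through a uniformly well-conditioned linear system. The state is recovered from $e^{j\phi_1}=u_2/u_1^2$ and $e^{j\phi_2}=u_3/u_1^3$.

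Thus $\ell$ is bounded below and $L=O(n)$, so $\Delta(F)=O(T_s^{-1})$. Every linear output with six delays has distortion at least of order $T_s^{-3}$. The gain comes from placing the slow phases on fast carriers that the system itself generates.

### C. An Elliptical Attractor

For $d=1$, the eigenvalues of $V^HV$ are $1\pm|v_1^Tv_1|$, so the limiting optimal conditioning number is $|v_1^Tv_1|$. The ellipse in [3, Fig. 1(b)] has $v_1=[2+j,\,-j]^T/\sqrt6$. With nonresonant sampling, no sequence of outputs on this ellipse can have limiting conditioning below $\sqrt5/3\approx0.745$.

## V. Conclusion

The need for $2d$ delays and for separated frequencies comes from the linearity of the output. For arbitrary outputs, the constraints that remain are the dimension of the attractor, its near returns within $2\lceil d/2\rceil$ steps, and the nonorthogonality of its modes.

The proof of Theorem III.2 applies to every translation of a flat torus. It therefore also covers rationally dependent frequencies, using the smaller torus they generate, and invariant tori of nonlinear systems on which the flow is smoothly conjugate to a linear flow. Our constructions require knowledge of the system, and we have not determined how the constants grow with $d$.

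## Appendix: Proofs of the Embedding Theorems

### A. Notation and preliminaries

The parametrization $X$ is a smooth embedding of a compact manifold, hence bi-Lipschitz. Until Appendix E we may therefore use the flat metric on $\mathbb T^d$. For any $\omega\in\mathbb T^d$, let $\Delta(h,\omega,M)$ be the distortion of (2) in that metric. Constants depend only on $d$ unless indicated otherwise. We write $\partial_u$ for the derivative along a vector $u$.

The functions $e^{\pm j\phi_i}$ are linear in the state. Polynomials of degree at most $K$ thus restrict to exactly the real trigonometric polynomials of degree at most $K$, meaning those whose frequencies $m\in\mathbb Z^d$ satisfy $\|m\|_1\le K$.

For $z\in\mathbb C^d$, put $\zeta(z)=(z_1,z_1^*,\dots,z_d,z_d^*)^T$. Chords of $\mathcal M$ are the vectors $V\zeta(z)$ with $z_i=a_i(e^{j\phi_i}-e^{j\phi_i'})$, and these $z$ fill a polydisc. Hence the distortion on $\mathcal M$ of a linear map is its condition number on the real space $E=\{V\zeta(z):z\in\mathbb C^d\}$, which has dimension $2d$.

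#### 1) Decimation

**Lemma A.1.** *If $M\ge nm$, then $\Delta(h,\omega,M)\le\sqrt2\,\Delta(h,n\omega,m)$.*

*Proof.* Let $\ell,L$ be the distance bounds for $m$ delays with step $n\omega$. A block of $nm$ consecutive indices splits into $n$ progressions of length $m$ and step $n$. Translations are isometries, so each block contributes between $n\ell^2$ and $nL^2$ to the squared distance ratio. The $M$ indices contain $J=\lfloor M/(nm)\rfloor\ge1$ disjoint blocks and are covered by $2J$ blocks. ∎

#### 2) A topological obstruction

**Lemma A.2.** *Let $f:\mathbb T^d\to\mathbb R^{d+1}$ be continuous, and let $S$ be orthogonal with $\det S=-1$. Suppose that $\|f(\phi+\omega)-Sf(\phi)\|\le\lambda$ for all $\phi$. Then there are $\phi,\phi'$ with*

$$|\phi-\phi'|\ge1,\qquad \|f(\phi)-f(\phi')\|\le2\lambda .$$

*In particular, every continuous map $\mathbb T^d\to\mathbb R^d$ identifies two points at distance at least $1$.*

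*Proof.* Let $U=\{u\in\mathbb T^d:|u|\ge1\}$, and let $\Sigma$ be the boundary of $U\times[-1,1]$. This is a closed, connected, orientable $d$-manifold with the free involution $p=(u,t)\mapsto-p=(-u,-t)$. When $|t|<1$, we regard $u\in\partial U$ as a unit vector in $\mathbb R^d$.

We first show that every continuous odd map $g:\Sigma\to S^d$ has odd degree. It induces a map $\Sigma/\pm\to\mathbb{RP}^d$ with the same degree modulo 2. That map pulls back the generator of $H^1(\mathbb{RP}^d;\mathbb Z_2)$ to the class $\alpha$ of the double cover $\Sigma\to\Sigma/\pm$. Its degree modulo 2 is therefore $\langle\alpha^d,[\Sigma/\pm]\rangle$, which is independent of $g$. The odd map $(u,t)\mapsto(\sqrt{1-t^2}\,u,t)$ sends the two copies of $U$ to the poles and is a homeomorphism elsewhere. It has degree $\pm1$, which proves the claim.

Define a continuous map $a:\Sigma\to\mathbb T^d$ by $a(u,1)=u$, $a(u,-1)=0$, and $a(u,t)=(1+t)u/2$ for $|t|<1$. Then $a(p)-a(-p)=u$. If the lemma fails, each odd map

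$$\Gamma_\psi(p)=f(\psi+a(p))-f(\psi+a(-p)),\qquad\psi\in\mathbb T^d,$$

has norm greater than $2\lambda$ everywhere. After normalization these maps are all homotopic, so they share an odd degree $e$.

However, $\|\Gamma_\omega-S\Gamma_0\|\le2\lambda<\|S\Gamma_0\|$ pointwise. The straight homotopy from $\Gamma_\omega$ to $S\Gamma_0$ thus avoids zero, giving $e=(\det S)e=-e$. This is a contradiction.

For the last assertion, append a zero coordinate, let $S$ reflect that coordinate, and take $\omega=0$ and $\lambda=0$. ∎

#### 3) Tori of revolution

**Lemma A.3.** *Let $m\ge1$, $k=\lceil m/2\rceil$ and $\beta^0=(1,2,\dots,k,0,\dots,0)\in\mathbb R^m$. There is a function $f(s,y)$, affine in $s$ and a real trigonometric polynomial of mean zero in $y$, for which the following maps smoothly embed $[-1,1]\times\mathbb T^m$ in $\mathbb R^{m+1}$:*

*(a) $(f,\partial_{\beta^0}f,\dots,\partial_{\beta^0}^mf)$, with derivatives taken in $y$;*

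*(b) $\big(f(s,y+2\pi l\beta^0/q)\big)_{l=0}^m$, for every integer $q>2k$.*

*Proof.* We construct embeddings $p:[-1,1]\times\mathbb T^{n-1}\to\mathbb R^n$ by induction on $n$, starting from $p(s)=s$. To add an angle $t$, replace the last coordinate $p_n$ by the pair

$$\big((c+p_n)\cos t,\;(c+p_n)\sin t\big),\qquad c>\max|p_n|.$$

All coordinates are affine in $s$ and trigonometric polynomials in the angles. For $n\ge2$, the last coordinate has mean zero for each $s$.

Take $n=m+1-k\in\{k,k+1\}$, and add constants to $p_1,\dots,p_k$ to make them positive. Write $y=(\xi,\xi')\in\mathbb T^k\times\mathbb T^{n-1}$ and set

$$f(s,y)=\sum_{i=1}^kp_i(s,\xi')\cos\xi_i+p_{k+1}(s,\xi'),$$

omitting $p_{k+1}$ here and below if $n=k$. This function has mean zero in $y$. By polar coordinates,

$$P=(p_1e^{j\xi_1},\dots,p_ke^{j\xi_k},p_{k+1})$$

is an embedding in a real vector space of dimension $m+1$.

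The function $t\mapsto f(s,y+t\beta^0)$ is an exponential sum with $m+1$ frequencies: $\pm1,\dots,\pm k$, together with $0$ if $n=k+1$. Up to factors $1/2$, its coefficients are the coordinates of $P$ and their conjugates. The frequencies are distinct, and remain distinct modulo any $q>2k$. By the Vandermonde determinant, both maps in the lemma are invertible linear images of $P$. ∎

### B. General proof approach

The proof of the main theorem has three steps.

1. If $q\omega$ is small, every delay vector is close to a $q$-periodic vector. Lemma A.2 then gives the lower bound.
2. If one angle advances slowly, we stretch that angle and add multiples of it to the others. This brings the rotation near a fixed model, which we embed with $d+1$ delays.
3. Integer changes of coordinates and compactness handle all $\omega$, and decimation handles all $M$.

The next two lemmas carry out the second step. Assume $d\ge2$. For $R\ge1$, let $\mathbb X_R=(\mathbb R/2\pi R\mathbb Z)\times\mathbb T^{d-1}$ be the stretched torus, with its flat metric.

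**Lemma A.4.** *There are $\beta\in\mathbb R^{d-1}$, $\eta,\tau_0\in(0,1]$, and real trigonometric polynomials $h_R$ on $\mathbb X_R$ with frequencies bounded uniformly in $R$, such that the following holds. If $\|b-(0,\beta)\|\le\eta$ and $0<\tau\le\tau_0$, the map $G(z)=(h_R(z+k\tau b))_{k=0}^d$ satisfies*

$$\tau^d\min\{1,|z-z'|\}\lesssim\|G(z)-G(z')\|\lesssim|z-z'| .$$

*Proof.* Take $f$ from Lemma A.3 with $m=d-1$. Embeddings of compact manifolds persist under small $C^1$ perturbations. We may thus fix $\beta$ near $\beta^0$, with rationally independent entries, so that $(f,\partial_\beta f,\dots,\partial_\beta^{d-1}f)$ is an embedding. Since $f$ has mean zero, termwise integration gives $f=\partial_\beta g$, where $g$ is also affine in $s$ and a trigonometric polynomial in $y$.

Next we construct a long closed curve in a strip. Let $\gamma^0$ parametrize by arc length the curve of length $2\pi R$ at distance $1/2$ from a segment of the horizontal axis in $\mathbb R^2$. It consists of two segments and two semicircles, and

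$$\|\gamma^0(\sigma)-\gamma^0(\sigma')\|\ge\tfrac12\min\{1,|\sigma-\sigma'|\}.$$

To check this, write the two points as $c+\mathbf n/2$ and $c'+\mathbf n'/2$, with $c,c'$ on the central segment and $\mathbf n,\mathbf n'$ the outer unit normals. By convexity, the squared chord is at least $\|c-c'\|^2+\|\mathbf n-\mathbf n'\|^2/4$. If $\mathbf n'=-\mathbf n$, the chord is at least $1$. Otherwise one connecting arc turns by less than $\pi$. Its length is at most $\|c-c'\|+\frac\pi4\|\mathbf n-\mathbf n'\|$, which is at most twice the chord.

Fix a real Schwartz function $\psi$ with integral $1$ and Fourier support in $[-1,1]$. Let $\gamma=(\gamma_1,\gamma_2)$ be the convolution of $\gamma^0$ with $\lambda^{-1}\psi(\cdot/\lambda)$. The curve $\gamma^0$ is 1-Lipschitz and its derivative is 2-Lipschitz, so $\|\gamma-\gamma^0\|_{C^1}=O(\lambda)$ uniformly in $R$. For a small fixed $\lambda$ we obtain

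$$|\gamma_2|\le1,\qquad\|\gamma(\sigma)-\gamma(\sigma')\|\ge\tfrac14\min\{1,|\sigma-\sigma'|\}. \tag{3}$$

The frequencies of $\gamma$ are at most $1/\lambda$, and each derivative of positive order is bounded uniformly in $R$.

Define

$$h_R(\sigma,y)=\gamma_1(\sigma)+g(\gamma_2(\sigma),y).$$

Its frequencies are uniformly bounded because $g$ is affine in its first argument. Its derivatives of orders $1,\dots,d+2$ are uniformly bounded as well. This proves the upper bound for $G$.

For the lower bound, put $b_0=(0,\beta)$ and consider

$$J^0=(\partial_{b_0}^kh_R)_{k=0}^d=\big(\gamma_1+g,\;f,\;\partial_\beta f,\dots,\partial_\beta^{d-1}f\big),$$

where $f$ and $g$ are evaluated at $(\gamma_2(\sigma),y)$. The last $d$ entries determine $(\gamma_2,y)$ by a Lipschitz map independent of $R$. Subtracting $g$ from the first entry then gives $\gamma_1$. By (3),

$$\|J^0(z)-J^0(z')\|\gtrsim\min\{1,|z-z'|\}. \tag{4}$$

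Now let $J=(J_k)_{k=0}^d$ consist of $J_0=h_R$ and the scaled finite differences

$$J_k(z)=\tau^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl h_R(z+l\tau b)=\int_{[0,1]^k}\partial_b^kh_R\big(z+\tau(t_1+\dots+t_k)b\big)\,dt .$$

The first entry of $J-J^0$ is zero. The derivative bounds give $\|J-J^0\|_{C^1}\lesssim\eta+\tau_0$, so the increments of $J-J^0$ are $O(\eta+\tau_0)\min\{1,|z-z'|\}$. For small $\eta$ and $\tau_0$, inequality (4) therefore holds for $J$ too. Finally, $J$ is the image of $G$ under a matrix of norm $O(\tau^{-d})$. ∎

**Lemma A.5.** *For each $B\ge1$ there is $C_B$, depending only on $B$ and $d$, with the following property. Suppose that $0<\tau\le\tau_0$, and that $\omega\in\mathbb R^d$ satisfies $\|\omega\|\le B\tau$ and $\epsilon:=|\omega_1|\in(0,\eta\tau/d]$. Then some trigonometric polynomial $h$ satisfies*

$$\deg h\le C_B\,\tau/\epsilon,\qquad\Delta(h,\omega,d+1)\le C_B\,\tau^{1-d}/\epsilon .$$

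*Proof.* Put $R=\eta\tau/(d\epsilon)\ge1$, and index $\beta$ as $(\beta_2,\dots,\beta_d)$. Choose integers $n_i$ such that the real number $\omega_i+n_i\omega_1$ is within $\epsilon$ of $\tau\beta_i$. Then $|n_i|\lesssim_B R$. The map

$$A(\phi)=(R\phi_1,\;\phi_2+n_2\phi_1,\dots,\phi_d+n_d\phi_1)$$

is a group isomorphism from $\mathbb T^d$ to $\mathbb X_R$. Its inverse has coordinates $\sigma/R$ and $y_i-n_i\sigma/R$, so it has Lipschitz constant $O_B(1)$. Since $\mathbb T^d$ has bounded diameter,

$$|\phi-\phi'|\lesssim_B\min\{1,|A\phi-A\phi'|\},\qquad|A\phi-A\phi'|\lesssim_BR\,|\phi-\phi'| .$$

Moreover, $A\omega=\tau b$ with $\|b-(0,\beta)\|\le\eta/d+(d-1)\epsilon/\tau\le\eta$. The delay map of $h=h_R\circ A$ is therefore $G\circ A$, with $G$ as in Lemma A.4. Its distortion is $O_B(R\tau^{-d})$, and the degree of $h$ is $O_B(R)$. ∎

### C. Proof of Theorems III.1 and III.2

#### 1) Lower bound

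Suppose that $\Delta(h,\omega,M)<\infty$. Choose $q\le Q$ with $|q\omega|=\rho$, and let $n=\lceil M/q\rceil$. Let $\tilde F$ be the delay map of $h$ with $nq$ delays, and let $\ell,L$ be its distance bounds. Lemma A.1 gives $L/\ell\le\sqrt2\,\Delta(h,\omega,M)$.

Let $\Pi$ be the orthogonal projection onto the $q$-periodic vectors in $\mathbb R^{nq}$. In the natural orthonormal basis, $\Pi\tilde F$ has coordinates

$$f_i(\phi)=n^{-1/2}\sum_{l=0}^{n-1}h\big(\phi+(i+lq)\omega\big),\qquad0\le i<q .$$

Any $n$ real numbers $u_l$ with mean $\bar u$ satisfy $\sum(u_l-\bar u)^2\le n^2\sum(u_{l+1}-u_l)^2$. Applying this in each residue class modulo $q$ gives

$$\|(I-\Pi)\tilde F(\phi)\|\le n\|\tilde F(\phi+q\omega)-\tilde F(\phi)\|\le nL\rho .$$

Consequently,

$$\|f(\phi)-f(\phi')\|\ge\ell|\phi-\phi'|-2nL\rho. \tag{5}$$

Let $S(u_0,\dots,u_{q-1})=(u_1,\dots,u_{q-1},u_0)$. All entries of $f(\phi+\omega)-Sf(\phi)$ vanish except possibly the last, which is $f_0(\phi+q\omega)-f_0(\phi)$. Thus

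$$\|f(\phi+\omega)-Sf(\phi)\|\le L\rho .$$

If $q\le d$, pad $f$ with zeros to dimension $d+1$, and extend $S$ by diagonal signs so that its determinant is $-1$. Otherwise $q=d+1=Q$ is even, and already $\det S=-1$.

Lemma A.2 and (5) now give $\ell\le2(n+1)L\rho\le4ML\rho$. Hence $\rho>0$ and

$$\Delta(h,\omega,M)\ge\max\Big\{1,\frac1{6M\rho}\Big\}. \tag{6}$$

The last assertion of Lemma A.2 also proves the impossibility statement in Theorem III.1.

#### 2) Upper bound with $d+1$ delays

Let $D(\omega)$ be the infimum of $\Delta(h,\omega,d+1)$ over trigonometric polynomials. We claim that

$$D(\omega)\lesssim1/\rho(\omega)\quad\text{whenever }\rho(\omega)>0. \tag{7}$$

For $d=1$, take $h=\cos\phi$. Then $F$ is a linear image of the unit circle with singular values $\sqrt{1\pm\cos\omega}$. Its distortion is $O(1/|\sin\omega|)$, and $|\sin\omega|\ge\rho/\pi$.

Let $d\ge2$. For $U\in GL_d(\mathbb Z)$, replacing $h$ by $h\circ U$ shows that $D(\omega)$ and $D(U\omega)$ agree up to the factor $\|U\|\|U^{-1}\|$. Every primitive vector $\chi\in\mathbb Z^d$, that is, one whose entries have greatest common divisor 1, is the first row of such a matrix. Apply Lemma A.5 to a representative of $U\omega$ in $[-\pi,\pi]^d$, with $\tau=\tau_0$ and $B=\pi\sqrt d/\tau_0$. With $\epsilon_0=\eta\tau_0/d$ and $\chi\cdot\omega$ taken modulo $2\pi$, this gives

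$$D(\omega)\le\frac{C_\chi}{|\chi\cdot\omega|}\quad\text{if }0<|\chi\cdot\omega|\le\epsilon_0. \tag{8}$$

We also use the fact that all points of a given finite order $q$ in $\mathbb T^d$ are equivalent under $GL_d(\mathbb Z)$. Indeed, the Euclidean algorithm takes such a point to $\frac{2\pi}q(0,\dots,0,p)$ with $p$ invertible modulo $q$. Two further row additions take it to $\frac{2\pi}q(1,0,\dots,0)$.

By compactness, it suffices for (7) to bound $\rho D$, on the set where $\rho>0$, in a neighborhood of each $\omega^0\in\mathbb T^d$. There are three cases.

*Infinite order.* Some coordinate, say $\omega_2^0$, has dense multiples in the circle. For a suitable integer $n$, the primitive vector $\chi=e_1+ne_2$ satisfies $0<|\chi\cdot\omega^0|<\epsilon_0$. By (8), $D$ is bounded near $\omega^0$.

*Finite order $q>Q$.* After a change of coordinates, $\omega^0=2\pi\beta^0/q$, where $\beta^0$ comes from Lemma A.3 with $m=d$. Part (b) of that lemma shows that $h=f(0,\cdot)$ gives an embedding at $\omega^0$. Its delay map depends continuously on $\omega$ in $C^1$, so $D$ is bounded nearby.

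*Finite order $q\le Q$.* We may assume $\omega^0=(0,\dots,0,2\pi/q)$. The primitive vectors

$$e_1,\dots,e_{d-1},\;e_1+qe_d$$

span $\mathbb R^d$, and each has inner product zero modulo $2\pi$ with $\omega^0$. If $\omega=\omega^0+v$ with $v$ small and nonzero, one of them therefore satisfies $|\chi\cdot\omega|\asymp\|v\|$. By (8), $D(\omega)\lesssim1/\|v\|$, while $\rho(\omega)\le q\|v\|$.

This proves (7). A smooth map of finite distortion is an embedding, so Theorem III.1 follows.

#### 3) Upper bound for all $M$

Let $\mathcal B$ be the finite set of points of order at most $Q$, and let $r=\operatorname{dist}(\omega,\mathcal B)$. The number $|q\omega|$ is $q$ times the distance from $\omega$ to the points annihilated by $q$. Hence $r\le\rho(\omega)\le Qr$.

Let $2\mu$ be the least distance between distinct points of the preimage of $\mathcal B$ in $\mathbb R^d$. For $r>0$, set

$$n=\max\Big\{1,\;\min\big\{\lfloor M/(d+1)\rfloor,\lfloor\mu/r\rfloor\big\}\Big\}.$$

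The set $\mathcal B$ is closed under multiplication by integers, and either $n=1$ or $nr\le\mu$. It follows that

$$\rho(n\omega)\ge\operatorname{dist}(n\omega,\mathcal B)=nr\gtrsim\min\{1,M\rho(\omega)\}.$$

Apply (7) at $n\omega$ and then Lemma A.1. This gives a trigonometric polynomial with $\Delta(h,\omega,M)\lesssim1+1/(M\rho)$. Together with (6), it proves Theorem III.2. ∎

### D. Proof of Theorem III.3

Represent $\omega$ by $-T_s\theta\in\mathbb R^d$, and take $c_0\le\pi/Q$. Then $\rho=\|\omega\|$ and $M\rho=W$.

#### 1) Upper bound

For $d=1$, the construction in Appendix C is linear and already gives the bound. For $d\ge2$, require also $c_0\le\eta\tau_0/d$, and order the modes so that $\theta_1$ is largest. With $C_1$ from Lemma A.5, set

$$n=\min\big\{\lfloor M/(d+1)\rfloor,\lfloor c_0/\|\omega\|\rfloor\big\},\qquad\epsilon=n|\omega_1|,\qquad\tau=\min\{\tau_0,K\epsilon/C_1\}.$$

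Then $n\ge1$ and $\epsilon\asymp\min\{W,1\}$. If $K\ge K_0:=C_1d^{3/2}/\eta$, we have

$$\|n\omega\|\le\min\{c_0,\sqrt d\,\epsilon\}\le\eta\tau/d .$$

Lemma A.5 therefore applies to $n\omega$ with $B=1$, and gives an output of degree at most $K$. By Lemma A.1,

$$\Delta(h,\omega,M)\lesssim\frac{\tau^{1-d}}\epsilon\lesssim\frac1\epsilon+\frac1{K^{d-1}\epsilon^d}\lesssim1+\frac1W+\frac1{K^{d-1}W^d}.$$

#### 2) Lower bound

Inequality (6) supplies the first two terms, and also the third when $KW\ge1/2$. Suppose that $KW<1/2$, and let $h$ be nonconstant of degree at most $K$. Put $e=\omega/\|\omega\|$ and $b=\max\|\nabla h\|$.

Bernstein's inequality states that $\|\partial_eP\|_\infty\le K\|P\|_\infty$ for trigonometric polynomials $P$ of degree at most $K$. Choose $\phi^0$ and a unit vector $u$ with $\partial_uh(\phi^0)=b$. Then $\partial_uh(\phi^0+te)\ge b/2$ for $0\le t\le W$, so $L\ge\sqrt M\,b/2$.

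By Lemma A.2, the map $(h,\partial_eh,\dots,\partial_e^{d-1}h)$ takes the same value at two points $\phi,\phi'$ at distance at least $1$. Taylor's theorem and Bernstein's inequality give

$$|h(\phi+te)-h(\phi'+te)|\le2bK^{d-1}W^d,\qquad0\le t\le W .$$

Thus $\ell\le2\sqrt M\,bK^{d-1}W^d$, and $L/\ell\ge1/(4K^{d-1}W^d)$.

#### 3) Linear outputs

Here we use the Euclidean metric, and constants may depend on $V$. Normalize the restriction of $h$ to $E$ to have unit norm. The flow is uniformly bounded on $E$ in both time directions, so each row of $F|_E$ has norm comparable to $1$. The largest singular value is therefore $\gtrsim\sqrt M$.

Since $\dim E=2d$, some unit vector $u\in E$ satisfies $h^T\Psi^iu=0$ for $0\le i\le2d-2$. Taylor's theorem gives $\|Fu\|\lesssim\sqrt M\,W^{2d-1}$. The condition number of $F|_E$ is thus $\gtrsim W^{-(2d-1)}$. ∎

### E. Proof of Theorem III.4

We now use the Euclidean metric of $\mathcal M$. Passing to real and imaginary parts in each pair of columns is a unitary change of basis that makes $VD_w$ real. Hence its extreme singular values are attained on vectors of the form $\zeta(z)$.

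#### 1) Upper bound

Let $w$ attain $\Delta_\star$. The real and imaginary parts of the $v_i$ are linearly independent, so there is $h\in\mathbb R^N$ with $h^Tv_i=1/w_i$ for all $i$. The numbers $e^{\pm j\omega_i}$ are distinct. Summing the geometric series in the cross terms, as in [3], gives

$$M^{-1}\|FV\zeta\|^2\longrightarrow\|D_w^{-1}\zeta\|^2$$

uniformly on unit vectors $\zeta$. Thus $\Delta(F)\to\operatorname{cond}(VD_w)=\Delta_\star$.

#### 2) Lower bound

Let $h$ be any output with $\Delta=\Delta(F)<\infty$, scaled so that $\ell=1$. It is Lipschitz, hence differentiable almost everywhere on $\mathbb T^d$. For $u\in\mathbb R^d$, define

$$g_u(\phi)=\|\partial_uX(\phi)\|^2,\qquad H_u(\phi)=\sum_{k=0}^{M-1}\big(\partial_uh(\phi+k\omega)\big)^2 .$$

Differentiating the distance bounds gives

$$g_u\le H_u\le\Delta^2g_u\quad\text{almost everywhere}. \tag{9}$$

Let $\bar H(u)$ be the mean of $H_u$, which is a quadratic form in $u$. The function $(\partial_uh)^2$ is nonnegative with mean $\bar H(u)/M$, so its Fourier coefficients are bounded in modulus by that mean. For nonzero $m\in\mathbb Z^d$, summing a geometric series gives

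$$|\widehat{H_u}(m)|\le\frac{\bar H(u)}{M\,|\sin(m\cdot\omega/2)|}. \tag{10}$$

The denominator is nonzero by the hypothesis of the theorem.

Fix $0<\varepsilon<1$. The forms $g_u(\phi)$ are positive definite in $u$ and continuous in $\phi$. We can therefore choose a product Fejér kernel $\mathcal K$ with $|\mathcal K*g_u-g_u|\le\varepsilon g_u$ for all $u$ and $\phi$. This kernel has finitely many frequencies, so (10) gives

$$|\mathcal K*H_u-\bar H(u)|\le\varepsilon\bar H(u)$$

for all $M\ge M_0$, where $M_0$ **does not depend on $h$**. Since $\mathcal K\ge0$, we may convolve (9) with it. With $c=(1+\varepsilon)/(1-\varepsilon)$, we obtain

$$c^{-1}g_u(\phi)\le\bar H(u)\le c\,\Delta^2g_u(\phi)\quad\text{for all }u,\phi. \tag{11}$$

Now $\partial_uX(\phi)=V\zeta(z)$ with $z_i=ja_iu_ie^{j\phi_i}$. This vector is unchanged if we reverse the sign of $u_i$ and add $\pi$ to $\phi_i$. Hence (11) remains true when the signs of any coordinates of $u$ are changed in the middle term alone.

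Averaging over all sign changes replaces $\bar H(u)$ by its diagonal part $\sum_i b_iu_i^2$, where all $b_i>0$. This sum equals $\|D_w^{-1}\zeta(z)\|^2$ for $w_i^2=2|a_i|^2/b_i$. As $u$ and $\phi$ vary, $z$ ranges over all of $\mathbb C^d$. Therefore

$$c^{-1}\|V\zeta(z)\|^2\le\|D_w^{-1}\zeta(z)\|^2\le c\,\Delta^2\|V\zeta(z)\|^2\quad\text{for all }z .$$

It follows that $\Delta_\star\le\operatorname{cond}(VD_w)\le c\Delta$. Thus $\Delta_M\ge\Delta_\star/c$ for all $M\ge M_0$, and letting $\varepsilon\to0$ completes the proof. ∎
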